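# How Fast Can the Policy Change? Sharp Forgetting Times for Unichain MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Ganesh and Aggarwal analyze actor-critic learning in unichain Markov Decision Processes (MDPs) through a constant $C=C_{\rm hit}+C_{\rm tar}$, which is defined with the policy held fixed. We ask what $C$ guarantees while the policy changes. For the lazy version of the MDP and a policy sequence fixed in advance, the worst-case time to forget the initial state is of order $C^2e^{\Theta(\Gamma)}$, with no dependence on the number of states. The exponent $\Gamma$ is $\min\{C,C^2/B\}$ for batches of length $B$, $\min\{C,\alpha C^2\}$ for steps of size $\alpha$ in log-probability, and $\min\{C,\sqrt{\alpha C^3}\}$ for steps of size $\alpha$ in total variation. One family of deterministic two-action MDPs gives all three lower bounds. We also obtain a sharp bound on how well the state tracks the current stationary distribution, the worst-case contraction gap $e^{-\Theta(C)}$ of the lazy Bellman operator, and a tight $O(C^2)$ bound on the span of optimal values under time-varying rewards.

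## 1 Introduction

In average-reward reinforcement learning, the data are useful because the process eventually forgets where it started. Ganesh and Aggarwal [9] quantify this in unichain MDPs by the time $C_{\rm hit}$ to enter the recurrent class and the time $C_{\rm tar}$ to reach a random stationary target. Their algorithm freezes the policy for long batches. Within a batch, time averages approach stationarity at rate $C/t$.

Both constants describe one policy at a time, whereas a learner runs a sequence of policies. This raises a question: *if every frozen policy has hitting and target times at most $C$, how fast can the policy change before the process stops forgetting?*

We find that a changing policy can counteract the randomness that makes a frozen chain mix, and so preserve the initial state for a time exponential in $C$. We determine the batch length and the step size at which this begins. The critical step size depends on how steps are measured: it is $C^{-2}$ for the bounded-score updates used in [9], and $C^{-3}$ for direct updates of the probabilities.

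### 1.1 Related works

| Policy changes | Frozen-window argument needs | Worst-case forgetting time (this work) | It is $O(C^2)$ exactly when |
|---|---|---|---|
| Arbitrary | not applicable | $e^{\Theta(C)}$ | never |
| Batches of length $B$ | $B\gtrsim C^2$ | $C^2e^{\Theta(\min\{C,\,C^2/B\})}$ | $B\gtrsim C^2$ |
| Log-probability steps $\alpha$ | $\alpha\lesssim C^{-3}$ | $C^2e^{\Theta(\min\{C,\,\alpha C^2\})}$ | $\alpha\lesssim C^{-2}$ |
| Total-variation steps $\alpha$ | $\alpha\lesssim C^{-4}$ | $C^2e^{\Theta(\min\{C,\sqrt{\alpha C^3}\})}$ | $\alpha\lesssim C^{-3}$ |

*Table 1: Forgetting in lazy unichain MDPs, up to universal constants.*

**Slowly Changing Chains:** The usual argument compares the chain with a frozen copy over one mixing time [15, 20]. Adiabatic theorems [4] are closely related. The comparison costs $\alpha t_{\rm mix}^2$, or $\alpha t_{\rm mix}^{3/2}$ if one uses Hellinger distance for log-probability steps. The lazy mixing time can be of order $C^2$, which gives the second column of Table 1. That argument also covers policies adapted to the trajectory, which ours does not. Even-Dar, Kakade and Mansour [7] assume a one-step contraction for every policy, so forgetting is automatic there.

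**Merging of Inhomogeneous Chains:** Our forgetting time is a uniform version of the merging time of Saloff-Coste and Zúñiga [17], whose bounds use singular values and stability of the evolving law. Exponential slowdowns are known on rapidly changing graphs [3, 13]. Those examples assume nothing about the chains obtained by recombining rows from different times. In our examples every such recombination has small $C$, and the change is slow.

**Contraction in Unichain MDPs:** Federgruen, Schweitzer and Tijms [8] proved that the lazy Bellman operator of a unichain MDP is a multistep span contraction, with instance-dependent constants. Chen, Chen, Si and Wang [6] construct a contracting seminorm when one state is reached under all policies. Zurek and Chen [21] avoid contraction. They show that relaxed value iteration converges in $O(\kappa^2\log(1/\varepsilon))$ steps, where $\kappa=O(C)$ in our setting. Theorem 3 gives a contraction rate in terms of $C$ alone, and shows that no seminorm contraction can recover their polynomial rate.

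**Borrowed Tools:** We use shift-coupling [2], Mineka's coupling [12], the stationary policy attached to an occupation measure [14], and the Rota–Strang norm [16]. Lemma 1 is a form of known bounds [9, 10]. The travelling schedule of Section 3 imitates phase stability in a synchrotron [11].

### 1.2 Main contributions

- **Sharp Forgetting Times:** Theorem 1 gives upper and lower bounds for every batch length and step size. They match up to constant factors in the prefactor and the exponent.
- **Consequences:** Theorems 2–4 give the correct order in $C$ of the tracking error, of the logarithm of the Bellman contraction gap, and of the optimal value span under changing rewards.
- **Technical Challenges:** At the critical step size, the policy can change substantially during one mixing time, so no frozen chain approximates the process. We instead bring two copies to the same state at slightly different times and then remove the delay. This compares only policies that are $O(C)$ steps apart.

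## 2 Problem Formulation and Preliminaries

Consider a finite MDP $(\mathcal S,\mathcal A,r,P)$ with rewards in $[0,1]$. A *policy* $\pi$ is stationary and possibly randomized, and has transition matrix $P^\pi$. Suppose $P^\pi$ has a single recurrent class $R^\pi$, with stationary distribution $d^\pi$. Following [9], define
$$C^\pi_{\rm hit}=\max_s\mathbb E^\pi_s[T_{R^\pi}],\qquad C^\pi_{\rm tar}=\sum_z d^\pi(z)\,\mathbb E^\pi_s[T_z]\quad(s\in R^\pi).$$
Hitting times are counted from time $0$. By the random target lemma [5], $C^\pi_{\rm tar}$ does not depend on $s$.

**Assumption 1.** Every policy has a single recurrent class, and $\sup_\pi C^\pi_{\rm hit}+\sup_\pi C^\pi_{\rm tar}\le C$, where $C$ is a positive integer.

A periodic chain never forgets its phase, so we use the standard lazy kernel $\bar P^\pi=(I+P^\pi)/2$ [18]. At each *tick*, a fair coin decides whether the environment makes a *move*. Equivalently, the agent advances its policy index by a geometric amount before each move. An MDP with $P(s|s,a)\ge1/2$ is already of this form.

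A *schedule* is a deterministic sequence of policies $(\pi_t)_{t\ge0}$. Put $K_{t,u}=\bar P^{\pi_t}\cdots\bar P^{\pi_{u-1}}$. Write $\|\xi\|=\frac12\sum_s|\xi(s)|$, $\operatorname{sp}(f)=\max f-\min f$, and $\delta(K)=\max_{x,y}\|K(x,\cdot)-K(y,\cdot)\|$.

**Definition 1.** The *forgetting time* of a schedule is
$$t_{\rm for}=\min\{m\ge1:\ \delta(K_{t,t+m})\le1/4\text{ for all }t\ge0\}.$$

**Remark 1.** Schedules include exact-gradient iterates, annealing rules, and policies computed from independent data. Some such restriction is necessary, because a learner that reads its own trajectory can store the initial state forever.

For distributions $p,p'$, define the overlap $\operatorname{ov}(p,p')=1-\|p-p'\|$ and the affinity $\operatorname{aff}(p,p')=\sum\sqrt{pp'}$. We use three standard facts.

- **(F1)** The coefficient $\delta$ is submultiplicative. Also $\operatorname{sp}(Kf)\le\delta(K)\operatorname{sp}(f)$, and $\|\xi K\|\le\delta(K)\|\xi\|$ when $\xi$ has total mass zero. In particular, $\sup_t\delta(K_{t,t+m})\le1-\varepsilon$ implies $t_{\rm for}\le3m/\varepsilon$.
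- **(F2)** We have $\operatorname{aff}^2/2\le\operatorname{ov}\le\operatorname{aff}$ and $\|p-p'\|\le\sqrt{2(1-\operatorname{aff})}$. Overlap and affinity are jointly concave, and neither decreases when a common kernel is applied.
- **(F3)** Suppose two chains have the same initial law, and their transition laws have affinity at least $q$ at every step and state. Then their $j$-step path laws have affinity at least $q^j$.

## 3 Proposed Construction

Let $k$ divide $n$. The *ring* $\mathcal R_{n,k}$ has states $\mathbb Z_n$ and two deterministic actions:
$$\textsf{walk}:\ s\mapsto s+1,\qquad \textsf{skip}:\ s\mapsto k(\lfloor s/k\rfloor+1).$$
Every policy reaches state $0$ within $n$ moves. The ring therefore also has the common recurrent state assumed in [1].

Start two copies at opposite points. If both always walk, the coin flips spread them over the ring in about $n^2$ ticks. The following schedules undo this spreading.

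**Alternating schedule.** Take $n=4k$, and let $I_i=\{ik,\dots,ik+k-1\}$ for $i\in\mathbb Z_4$. For $e\in\{0,1\}$, the policy $\pi^{(e)}$ skips on the segments with $i\equiv e\pmod 2$ and walks on the others. Fix an integer $h\ge0$. Batch $j=0,1,\dots$ uses $\pi^{(j\bmod2)}$ and lasts $B'=(2h+1)(k+1)$ ticks. After each switch, the next move collapses a whole segment to one point.

**Travelling schedule.** Fix $\omega\in(0,1/4]$ and one of two parameter choices:
$$\text{(i)}\ \ k=2,\ \ p_\pm=\tfrac12\pm\omega;\qquad\qquad\text{(ii)}\ \ k=1/\omega\in\mathbb N,\ \ p_-=0,\ \ p_+=\omega^2 .$$
Let $n$ be a multiple of $2k$. Define
$$w_\pm(i)=\sum_{j=0}^{i-1}(1-p_\pm)^j,\qquad v_\pm=\frac{k}{2w_\pm(k)},\qquad v=\frac{v_-+v_+}2 .$$
Here $v_\pm$ is the mean speed when the skip probability is $p_\pm$.

Let $\psi:\mathbb R\to[p_-,p_+]$ have period $n/2$. It equals $p_-$ on $[n/16,3n/16]$, equals $p_+$ on $[-3n/16,-n/16]$, and interpolates linearly in between. At tick $t$ and state $s$, the schedule skips with probability $\psi(s-vt)$. A copy that runs ahead of $vt$ is slowed, and one that falls behind is sped up.

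## 4 Forgetting Guarantees for Unichain MDPs

### 4.1 Assumptions

We consider three limits on the speed of a schedule. In them, $B\ge1$ is an integer and $\alpha\in(0,1]$.

- **(B)** Changes of policy are at least $B$ ticks apart.
- **(L)** $e^{-\alpha}\pi_t(a|s)\le\pi_{t+1}(a|s)\le e^{\alpha}\pi_t(a|s)$ for all $t,s,a$.
- **(V)** $\|\pi_{t+1}(\cdot|s)-\pi_t(\cdot|s)\|\le\alpha$ for all $t,s$.

**Comments on the conditions:** Condition (B) with $B=1$ allows every schedule. Under the score bound $G_1$ of [9], parameter steps of length at most $\alpha/G_1$ satisfy (L). Condition (V) is the natural one for directly parameterized policies.

### 4.2 Main Result

**Theorem 1 (Main Result).** There are universal constants $c_1,c_2>0$ with the following property. Fix $C\ge32$ and one of (B), (L), (V). Set, respectively,
$$\Gamma=\min\{C,\,C^2/B\},\qquad \Gamma=\min\{C,\,\alpha C^2\},\qquad \Gamma=\min\{C,\sqrt{\alpha C^3}\}.$$
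Then
$$c_1C^2e^{c_1\Gamma}\ \le\ \sup t_{\rm for}\ \le\ c_2C^2e^{c_2\Gamma},$$
where the supremum is over all MDPs satisfying Assumption 1 and all schedules satisfying the chosen condition.

We outline the proof here and give the details in Appendices A–D. Throughout, $L=8C$. Call $\pi$ *$C$-bounded* if it has a single recurrent class and $C^\pi_{\rm hit}+C^\pi_{\rm tar}\le C$.

**Lemma 1.** If $\pi$ is $C$-bounded and $\xi$ has total mass zero, then $\|\xi\|\le2C\|\xi(I-\bar P^\pi)\|$.

**Meeting at different times:** Under any schedule, the time-averaged laws from two starting states overlap. Otherwise a single stationary policy could imitate both copies, and it would violate Lemma 1. For states $x,y$, put
$$\mu=\frac1L\sum_{t<L}K_{0,t}(x,\cdot),\qquad \nu=\frac1L\sum_{t<L}K_{0,t}(y,\cdot).$$

**Lemma 2.** Suppose $\|\pi_t(\cdot|s)-\pi_u(\cdot|s)\|\le\eta$ for all $s$ and all $t,u<L$.

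(a) Under Assumption 1, $\operatorname{ov}(\mu,\nu)\ge1/(2+2C\eta)$.

(b) If $\pi_0$ is $C$-bounded, then $\operatorname{ov}(\mu,\nu)\ge\frac12-2C\eta$.

**Removing the delay:** Call an interval of ticks *$\omega$-steady* if $\operatorname{aff}(\pi_t(\cdot|s),\pi_u(\cdot|s))\ge1-\omega^2$ for all $s$ and all $t,u$ in the interval with $|t-u|\le2L$.

The coins remove a delay of $L$ within $m$ ticks with probability about $e^{-L^2/m}$. Keeping both copies on one path for that long costs about $e^{-m\omega^2}$. The two costs balance at $m\approx L/\omega$.

**Lemma 3.** Let $\omega\in[1/L,1/2]$ and $m\ge26L/\omega$, and let $[0,m)$ be $\omega$-steady. For every state $z$ and all $0\le t,t'<L$,
$$\operatorname{ov}\big(K_{t,m}(z,\cdot),K_{t',m}(z,\cdot)\big)\ge e^{-6L\omega}/128 .$$

Condition (L) gives $\omega\approx\alpha C$, while (V) gives $\omega\approx\sqrt{\alpha C}$. This is the source of the two different thresholds.

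**Keeping two copies apart:** The ring shows that the exponent $L\omega$ has the right order.

**Lemma 4.**

(a) $\mathcal R_{n,k}$ satisfies Assumption 1 whenever $2n\le C$.

(b) For even $n$, the schedule that always walks has $t_{\rm for}\ge n^2/16$.

(c) The alternating schedule has $t_{\rm for}\ge B'\lfloor\frac18e^{(k+1)^2/(2B')}\rfloor$.

(d) If $n\omega\ge2400$, the travelling schedule has $t_{\rm for}\ge\omega^{-2}e^{n\omega/768}$.

### 4.3 Consequences

The next three results are proved in Appendices E–G. The first constrains only the policies actually used, so it applies to the parameterized classes of [9].

**Theorem 2 (Tracking).** Suppose every $\pi_t$ is $C$-bounded. For a universal constant $c$ and all $s,t$,
$$\|K_{0,t}(s,\cdot)-d^{\pi_t}\|\le4e^{-t/(cC^2)}+\begin{cases}c\,\alpha C^2&\text{under (L)},\\ c\,\alpha C^3&\text{under (V)}.\end{cases}$$
The factors multiplying $\alpha$ cannot be replaced by $o(C^2)$ and $o(C^3)$.

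The lazy Bellman operator is
$$(\bar{\mathcal T}f)(s)=\tfrac12f(s)+\tfrac12\max_a\Big\{r(s,a)+\sum_{s'}P(s'|s,a)f(s')\Big\}.$$

**Theorem 3 (Contraction).** Under Assumption 1, $\bar{\mathcal T}$ is a $(1-2^{-13C})$-contraction in a seminorm between $\operatorname{sp}$ and $2\operatorname{sp}$. Conversely, let $C\ge32$ and $k=\lfloor C/8\rfloor$. On $\mathcal R_{4k,k}$ with any rewards, $\bar{\mathcal T}$ has Lipschitz constant at least $1-2^{2-k}$ in every seminorm that vanishes exactly on the constants.

The exponential memory in Theorem 1 arises when both starting states must use the same schedule. A controller that adapts to its start loses much less.

**Theorem 4 (Changing rewards).** Let Assumption 1 hold. Give the lazy MDP arbitrary rewards $r_t(s,a)\in[0,1]$ over any finite horizon, and let $V_t^*$ be the optimal value from time $t$. Then $\operatorname{sp}(V_t^*)\le cC^2$ for a universal constant $c$. This order is attained.

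**Remark 2 (Large state spaces).** The upper bounds use $C$ only through Lemma 1. If every policy has mixing time at most $t_{\rm mix}$, that lemma holds with $C=2t_{\rm mix}$, because the function $f$ in its proof has span at most $\sum_t\delta((P^\pi)^t)\le2t_{\rm mix}$.

**Remark 3 (Natural policy gradient).** Every full-support schedule satisfying (L) is a run of exact softmax natural policy gradient on changing rewards. Let $g_t$ be $(4\alpha)^{-1}\log(\pi_{t+1}/\pi_t)$, centered at each state under $\pi_t$. The reward $\frac12+g_t$ lies in $[0,1]$ and has advantage function $g_t$ under $\pi_t$. A step of size $4\alpha$ therefore produces $\pi_{t+1}$.

## 5 Conclusion

Hitting and target times control changing policies with no dependence on the number of states. The forgetting time stays of order $C^2$ up to the thresholds in Table 1, and grows exponentially beyond them. This does not conflict with the regret analysis of [9], which pays $O(C)$ at each policy change and does not need forgetting across batches. We have not determined the constants in the exponents. We also do not know whether the bound $e^{O(t_{\rm mix})}$ implied by Remark 2 is tight.

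## References

[1] P. Agrawal and S. Agrawal. Optimistic Q-learning for average reward and episodic reinforcement learning. arXiv:2407.13743, 2024.

[2] D. Aldous and H. Thorisson. Shift-coupling. *Stochastic Process. Appl.* 44, 1993.

[3] C. Avin, M. Koucký and Z. Lotker. How to explore a fast-changing world. *ICALP*, 2008.

[4] K. Bradford and Y. Kovchegov. Adiabatic times for Markov chains and applications. *J. Stat. Phys.* 143, 2011.

[5] D. Aldous and J. Fill. *Reversible Markov Chains and Random Walks on Graphs*. 2002.

[6] Z. Chen, Z. Chen, N. Si and S. Wang. Achieving $\varepsilon^{-2}$ dependence for average-reward Q-learning with a new contraction principle. arXiv:2601.21301, 2026.

[7] E. Even-Dar, S. Kakade and Y. Mansour. Online Markov decision processes. *Math. Oper. Res.* 34, 2009.

[8] A. Federgruen, P. Schweitzer and H. Tijms. Contraction mappings underlying undiscounted Markov decision problems. *J. Math. Anal. Appl.* 65, 1978.

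[9] S. Ganesh and V. Aggarwal. Regret analysis of average-reward unichain MDPs via an actor-critic approach. *NeurIPS*, 2025. arXiv:2505.19986.

[10] J. Hunter. Mixing times with applications to perturbed Markov chains. *Linear Algebra Appl.* 417, 2006.

[11] E. McMillan. The synchrotron: a proposed high energy particle accelerator. *Phys. Rev.* 68, 1945.

[12] J. Mineka. A criterion for tail events for sums of independent random variables. *Z. Wahrsch. Verw. Gebiete* 25, 1973.

[13] A. Olshevsky and J. Tsitsiklis. Degree fluctuations and the convergence time of consensus algorithms. *IEEE Trans. Automat. Control* 58, 2013.

[14] M. Puterman. *Markov Decision Processes*. Wiley, 1994.

[15] G. Roberts and J. Rosenthal. Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *J. Appl. Probab.* 44, 2007.

[16] G.-C. Rota and G. Strang. A note on the joint spectral radius. *Indag. Math.* 22, 1960.

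[17] L. Saloff-Coste and J. Zúñiga. Merging for time inhomogeneous finite Markov chains, Part I. *Electron. J. Probab.* 14, 2009.

[18] P. Schweitzer. Iterative solution of the functional equations of undiscounted Markov renewal programming. *J. Math. Anal. Appl.* 34, 1971.

[19] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[20] S. Zou, T. Xu and Y. Liang. Finite-sample analysis for SARSA with linear function approximation. *NeurIPS*, 2019.

[21] M. Zurek and Y. Chen. Optimal model-free learning in average-reward MDPs via Bellman sharpness. arXiv:2612.02786, 2026.

## A General Properties of Schedules

### A.1 Proof of Lemma 1

Let $g$ be the indicator of $\{\xi>0\}$, and let $\bar g$ be its mean under $d^\pi$. Since there is one recurrent class, the Poisson equation $(I-P^\pi)f=g-\bar g$ has a solution. For recurrent $z$, optional stopping gives
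$$f(s)-f(z)=\mathbb E_s^\pi\sum_{t<T_z}\big(g(s_t)-\bar g\big).$$
The strong Markov property at $T_{R^\pi}$ gives $\sum_zd^\pi(z)\mathbb E_s^\pi[T_z]\le C$. Averaging over $z\sim d^\pi$, we find that $f(s)-d^\pi f$ lies in $[-C\bar g,\,C(1-\bar g)]$. Hence $\operatorname{sp}(f)\le C$, and
$$\|\xi\|=\xi g=\xi(I-P^\pi)f\le C\|\xi(I-P^\pi)\|=2C\|\xi(I-\bar P^\pi)\|.\qquad\square$$

### A.2 Proof of Lemma 2

When $\mu(s)>0$, let $a_s(t)=K_{0,t}(x,s)/(L\mu(s))$. This is a distribution on $\{0,\dots,L-1\}$. When $\mu(s)=0$, let $a_s$ be uniform. Define the policy
$$\pi^x(\cdot|s)=\sum_{t<L}a_s(t)\,\pi_t(\cdot|s).$$
Define $\pi^y$ from $\nu$ in the same way, and write $\bar P^x,\bar P^y$ for their lazy kernels. Then $\mu\bar P^x=\frac1L\sum_{t<L}K_{0,t+1}(x,\cdot)$. Telescoping gives
$$\|\mu(I-\bar P^x)\|\le1/L,\qquad\|\nu(I-\bar P^y)\|\le1/L.\tag{1}$$

(a) Let $\chi=\min(\mu,\nu)$, whose mass is $o=\operatorname{ov}(\mu,\nu)$. The measures $\mu-\chi$ and $\nu-\chi$ have disjoint supports. Choose a policy $\pi$ that equals $\pi^x$ on the first support and $\pi^y$ on the second. Then
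$$(\mu-\nu)(I-\bar P^\pi)=\mu(I-\bar P^x)-\nu(I-\bar P^y)+\chi(\bar P^x-\bar P^y).$$
At each state, $\pi^x$ and $\pi^y$ are mixtures of $\pi_0,\dots,\pi_{L-1}$. The last term therefore has norm at most $o\eta/2$. Lemma 1 and (1) give
$$1-o\le2C(2/L+o\eta/2)=\tfrac12+C\eta\,o,$$
which rearranges to (a).

(b) Each row of $\bar P^x$ or $\bar P^y$ is within $\eta/2$ of the corresponding row of $\bar P^{\pi_0}$. By (1), $\|(\mu-\nu)(I-\bar P^{\pi_0})\|\le2/L+\eta$. Now apply Lemma 1 to $\pi_0$. $\square$

## B Proof of Lemma 3

**Coupling the clocks.** A *clock* started at $t$ is a sequence $\tau_0=t$, $\tau_j=\tau_{j-1}+G_j$, with independent gaps satisfying $\Pr(G_j=i)=2^{-i}$ for $i\ge1$. To generate the lazy chain from time $t$, draw a clock and make the $j$-th move at tick $\tau_j-1$, using $P^{\pi_{\tau_j-1}}$.

Let $\tau,\tau'$ start at $t,t'$. Put $D_j=|\tau_j-\tau'_j|$, and let $\sigma$ be the first $j$ with $D_j\in\{0,2L\}$. For $j\le\sigma$, draw $(G_j,G_j')$ as follows:

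- each of $(1,2)$, $(2,1)$ and $(1,1)$ has probability $1/4$;
- $(i,i)$ has probability $2^{-i}$ for $i\ge3$.

After $\sigma$, use equal gaps. Both marginals are clocks. Until $\sigma$, the process $D$ moves up or down by one with probability $1/4$ each, and otherwise stays put.

Put $q=1-\omega^2$ and $\lambda=\log\frac{1+\omega}{1-\omega}\le3\omega$. Since $(1+\cosh\lambda)/2=1/q$, the process $q^j\sinh(\lambda(2L-D_j))$, stopped at $\sigma$, is a bounded martingale. As $D_0<L$,
$$\mathbb E[q^\sigma;\,D_\sigma=0]=\frac{\sinh(\lambda(2L-D_0))}{\sinh(2\lambda L)}\ge\frac1{2\cosh(\lambda L)}\ge\tfrac12e^{-3L\omega}.$$

Paths with $\sigma>5L/\omega$ contribute at most $e^{-5L\omega}$. This is at most $\frac14e^{-3L\omega}$, because $L\omega\ge1$.

Given $D_0,\dots,D_\sigma$, each gap $G_j$ with $j\le\sigma$ has mean $1$, $2$ or $5/2$. By Markov's inequality, $\tau_\sigma\le t+5\sigma$ with conditional probability at least $1/2$. Therefore the event $\mathcal E=\{D_\sigma=0,\ \tau_\sigma\le26L/\omega\}$ satisfies
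$$\mathbb E[q^\sigma;\,\mathcal E]\ge\tfrac18e^{-3L\omega}.\tag{2}$$

**Comparing the paths.** Condition on a pair of clocks in $\mathcal E$. For $j\le\sigma$, the two $j$-th moves occur at ticks in $[0,m)$ that are at most $2L$ apart. By (F2) and (F3), the laws of the first $\sigma$ moves have affinity at least $q^\sigma$. All later moves occur at common ticks, so the conditional laws at time $m$ also have affinity at least $q^\sigma$.

By concavity and (2), the unconditional laws have affinity at least $\frac18e^{-3L\omega}$. The inequality $\operatorname{ov}\ge\operatorname{aff}^2/2$ completes the proof. $\square$

## C Proof of Lemma 4

**(a)** State $0$ is reached within $n$ moves under every policy. Hence there is one recurrent class, and $C^\pi_{\rm hit}\le n$.

An excursion from $0$ visits each state at most once. Let $\ell$ be its mean length and $p_z$ the probability that it visits $z$. Then $d^\pi(z)=p_z/\ell$. When $p_z>0$, Wald's identity gives $\mathbb E_0^\pi[T_z]\le\ell/p_z$. Summing over $z$ gives $C^\pi_{\rm tar}\le n$.

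**(b)** After $m$ ticks the displacement is $\mathrm{Bin}(m,1/2)$. For $m\le n^2/16$, Chebyshev's inequality shows that it differs from $m/2$ by less than $n/4$ with probability at least $3/4$. The corresponding arcs for the starts $0$ and $n/2$ are disjoint. Thus $\delta(K_{0,m})\ge1/2$.

**(c)** Suppose a batch starts in a segment $I_i$ on which its policy skips. Moves $1,\dots,k$ visit the states of $I_{i+1}$ in order. Move $k+1$ enters $I_{i+2}$, and the pattern repeats.

Call a batch *good* if its number of moves $N$ satisfies $h(k+1)<N<(h+1)(k+1)$. A good batch ends in $I_{i+2h+1}$, at a state determined by $i$ and $N$. The next policy skips on that segment.

We have $N\sim\mathrm{Bin}(B',1/2)$, whose mean is the midpoint of the good range. By Hoeffding's inequality [19], a batch is bad with probability at most $\varepsilon=2e^{-(k+1)^2/(2B')}$.

After $j$ good batches, chains started in $I_0$ and $I_2$ lie in $I_{j(2h+1)}$ and $I_{j(2h+1)+2}$. Hence $\delta(K_{0,jB'})\ge1-2j\varepsilon\ge1/2$ for $j=\lfloor1/(4\varepsilon)\rfloor$.

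**(d)** Lift the chain started at $0$ to a process $X_t$ on $\mathbb Z$. For multiples $y$ of $k$ and $0\le i\le k$, define
$$\phi_\pm(y-i)=y-2v_\pm w_\pm(i).$$
These functions are increasing and fix the multiples of $k$. Thus $|\phi_\pm(x)-x|\le k$, and each increment of $\phi_\pm(X_t)$ lies in $[0,k]$. A walk increases $\phi_\pm$ by at most $2v_\pm$. Since $w_\pm(i)=1+(1-p_\pm)w_\pm(i-1)$, the mean increment per tick is exactly $v_\pm$ when the skip probability is $p_\pm$.

*Estimates.* We claim that both parameter choices satisfy
$$k\le1/\omega,\qquad v\le1,\qquad v_+-v_-\ge\omega/16.$$
We also claim that, for any skip probability in $[p_-,p_+]$, the increment of $\phi_\pm$ has second moment at most $2$ and mean within $2\omega$ of $v_\pm$.

In case (i), $k=2$ and $v_\pm=1/(\frac32\mp\omega)$. So $v_+-v_-\ge8\omega/9$, and the second moment is at most $k^2/2=2$.

In case (ii), $v_-=1/2$ and $k\ge4$. For $j<k$ we have $1-j/k^2\le(1-k^{-2})^j\le1-j/(2k^2)$. Summing gives $k-1\le w_+(k)\le k-3/16$. Hence $\frac12+\frac{3\omega}{32}\le v_+\le\frac23$. The second moment is at most $\frac12(\frac{16}9+p_+k^2)<2$.

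In both cases, changing the skip probability changes the mean by at most $(p_+-p_-)k/2\le2\omega$. This proves the claims.

*Escape probability.* Put $U_t=X_t-vt$ and $\zeta=\min\{t:|U_t|>3n/16\}$. Let $W_t=\phi_-(X_t)-vt$ and $\lambda=\omega/96$. An increment $\Delta$ of $W$ satisfies $|\lambda\Delta|\le1$. Conditionally on the past, it satisfies $\mathbb E\Delta^2\le3$, and so
$$\mathbb Ee^{\lambda\Delta}\le1+\lambda\,\mathbb E\Delta+3\lambda^2.$$
For $t<\zeta$ there are two cases.

- If $U_t\ge n/16$, the skip probability is $p_-$. Then $\mathbb E\Delta\le-\omega/32$, so $\mathbb Ee^{\lambda\Delta}\le1$.
- Otherwise $W_t\le n/16+k$ and $\mathbb E\Delta\le2\omega$. Then $\mathbb Ee^{\lambda\Delta}\le1+\omega^2/32$.

Consequently,
$$\mathbb Ee^{\lambda W_{m\wedge\zeta}}\le1+\frac{m\omega^2}{32}\,e^{\lambda(n/16+k)}.$$
An exit with $U_\zeta>0$ forces $W_\zeta\ge3n/16-k$. The same argument applied to $vt-\phi_+(X_t)$ handles exits with $U_\zeta<0$. Markov's inequality and $2e^{2\lambda k}\le3$ give
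$$\Pr(\zeta\le m)\le3\,(1+m\omega^2/32)\,e^{-n\omega/768}.$$
This is at most $1/4$ when $n\omega\ge2400$ and $m\le\omega^{-2}e^{n\omega/768}$.

Rotation by $n/2$ preserves the MDP and the schedule. At time $m$, the chains from $0$ and $n/2$ therefore lie in two disjoint arcs with probability at least $3/4$ each. Hence $\delta(K_{0,m})\ge1/2$. $\square$

## D Proof of Theorem 1

### D.1 Upper bounds

For $m\ge L$, the Markov property gives
$$K_{0,m}(x,\cdot)=\sum_z\mu(z)\sum_{t<L}a_z(t)K_{t,m}(z,\cdot),\tag{3}$$
and similarly for $y$. Keeping the common mass $\min(\mu(z),\nu(z))$ and using concavity, we obtain
$$\operatorname{ov}\big(K_{0,m}(x,\cdot),K_{0,m}(y,\cdot)\big)\ge\operatorname{ov}(\mu,\nu)\min_{z;\ t,t'<L}\operatorname{ov}\big(K_{t,m}(z,\cdot),K_{t',m}(z,\cdot)\big).\tag{4}$$
The same holds from any starting time.

First take $m=L$. Laziness gives $K_{t,L}(z,z)\ge2^{-L}$. By Lemma 2(a) with $\eta=1$, every schedule satisfies
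$$\delta(K_{t,t+L})\le1-\frac{2^{-8C}}{2+2C}\le1-2^{-10C}.\tag{5}$$

Next let $[t,t+m)$ be $\omega$-steady, with $\omega$ and $m$ as in Lemma 3. By (F2) we may take $\eta=\sqrt2\,\omega$, and then $2+2C\eta\le2e^{L\omega}$. Lemmas 2(a) and 3 give
$$\delta(K_{t,t+m})\le1-e^{-7L\omega}/256.\tag{6}$$

Define $\omega_0=26L/B$ under (B), $\omega_0=L\alpha$ under (L), and $\omega_0=\sqrt{2L\alpha}$ under (V). If $\omega_0>1/2$, then $\Gamma\ge C/416$, and (5) with (F1) proves the bound.

Otherwise $L\omega_0\le1664\,\Gamma$. Put $\omega=\max\{\omega_0,1/L\}$ and $m=\lceil26L/\omega\rceil\le26L^2$. We check that every interval of $2m$ ticks contains an $\omega$-steady interval of length $m$.

- Under (B), we have $m\le B$. So the interval contains $m$ consecutive ticks with one policy.
- Under (V), policies at most $2L$ ticks apart satisfy $1-\operatorname{aff}\le2L\alpha=\omega_0^2$.
- Under (L), note that $e^{-b}p\le p'\le e^bp$ implies $|\sqrt p-\sqrt{p'}|\le\frac b2\sqrt{p+p'}$. Hence
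$$1-\operatorname{aff}(p,p')=\tfrac12\sum(\sqrt p-\sqrt{p'})^2\le b^2/4.\tag{7}$$
Taking $b=2L\alpha$ gives $1-\operatorname{aff}\le\omega_0^2$.

Now (6), (F1) and $L\omega\le1+1664\,\Gamma$ give the upper bound.

### D.2 Lower bounds

A constant schedule satisfies all three conditions. Lemma 4(b) with $n=4\lfloor C/8\rfloor$ gives $t_{\rm for}\ge C^2/256$. We may therefore assume that $\Gamma$ exceeds a large universal constant. Each construction below has $C/4\le n\le C/2$, so Lemma 4(a) applies.

*Condition (B).* Use the alternating schedule with $k=\lfloor C/8\rfloor$ and the least $h$ such that $B'\ge B$. Then $B'\le B+2(k+1)$, so $u=(k+1)^2/B'$ is at least $\Gamma/192$. Lemma 4(c) gives $t_{\rm for}\ge(k+1)^2e^{u/2}/(16u)$.

*Condition (L).* Use the travelling schedule (i), with $n=4\lfloor C/8\rfloor$ and $\omega=\min\{1/4,\alpha n/64\}$. Action probabilities change by at most $8(p_+-p_-)/n=16\omega/n$ per tick, and they stay at least $1/4$. Thus (L) holds. Also $u=n\omega\ge\Gamma/1024$.

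*Condition (V).* Use the travelling schedule (ii), with
$$k=\Big\lceil\max\big\{4,\sqrt{32/(\alpha C)}\big\}\Big\rceil,\qquad n=2k\lfloor C/(4k)\rfloor.$$
Here $C/k\ge\Gamma/12\ge4$. Probabilities change by at most $8/(k^2n)\le\alpha$ per tick, so (V) holds. Also $u=n\omega\ge\Gamma/48$.

In the last two cases, Lemma 4(d) gives $t_{\rm for}\ge n^2e^{u/768}/u^2$. In all three cases, halving the exponent absorbs the power of $u$ at the cost of a universal constant. $\square$

## E Proof of Theorem 2

Let $\omega_0$ be as in Appendix D.1. If $\omega_0>1/L$, the claimed bound exceeds $1$ for large $c$. So assume $\omega_0\le1/L$. Then every interval is $(1/L)$-steady.

Lemma 2(b) with $\eta=\sqrt2/L$ gives $\operatorname{ov}(\mu,\nu)\ge1/7$. By (4), Lemma 3 and (F1), $m:=t_{\rm for}=O(C^2)$. This step uses only that the policies $\pi_t$ are $C$-bounded.

Let $\rho_t=d^{\pi_0}K_{0,t}$ and $\Delta_t=\|\rho_t-\rho_{t+1}\|$, so that $\Delta_0=0$. Comparing the schedule with its shift by one tick gives
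$$\Delta_{t+u}\le\delta(K_{t,t+u})\,\Delta_t+\|\rho_{t+1}(K_{t,t+u}-K_{t+1,t+u+1})\|.$$
For $u\le m$, the last term is at most $\gamma$, where:

- under (V), $\gamma=\alpha m$, by the triangle inequality;
- under (L), $\gamma=\alpha\sqrt m$, by (7) with $b=\alpha$, (F3) and (F2).

Hence $\Delta_t\le\gamma$ for $t\le m$, and $\Delta_{t+m}\le\Delta_t/4+\gamma$. It follows that $\Delta_t\le4\gamma/3$ for all $t$.

Since $(\rho_t-d^{\pi_t})(I-\bar P^{\pi_t})=\rho_t-\rho_{t+1}$, Lemma 1 gives $\|\rho_t-d^{\pi_t}\|\le8C\gamma/3$. Also $\|K_{0,t}(s,\cdot)-\rho_t\|\le4^{-\lfloor t/m\rfloor}\le4e^{-t/m}$. Adding these proves the bound.

For sharpness, suppose the factor multiplying $\alpha$ under (L) were $o(C^2)$. Fix $\Gamma$, take $\alpha=\Gamma/C^2$, and let $C\to\infty$. Applying the bound to every shift of a schedule would give $t_{\rm for}\le c'C^2$, with $c'$ independent of $\Gamma$. This contradicts Theorem 1 for large $\Gamma$. Under (V), use $\alpha=\Gamma/C^3$. $\square$

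## F Proof of Theorem 3

**Upper bound.** Let $\beta=(1-2^{-10C})^{1/L}\le1-2^{-13C}$. Define
$$|f|_*=\sup\ \beta^{-m}\operatorname{sp}(K_{0,m}f),$$
where the supremum is over all schedules and all $m\ge0$. By (5), $\delta(K_{0,m})\le2\beta^m$. Hence $\operatorname{sp}(f)\le|f|_*\le2\operatorname{sp}(f)$. Appending one policy to a product shows that $|\bar P^\pi f|_*\le\beta|f|_*$ for every $\pi$.

At each state, $\bar{\mathcal T}f-\bar{\mathcal T}f'$ lies between the values of $\bar P^\pi(f-f')$ for the policies greedy for $f'$ and for $f$. It therefore equals $\bar P^\pi(f-f')$ for some randomized $\pi$. The contraction follows.

**Lower bound.** Suppose $\bar{\mathcal T}$ is $\beta$-Lipschitz in a seminorm that vanishes exactly on the constants. Define $f^{(e)}$ to be:

- $0$ at multiples of $k$;
- $-2$ at the other states where $\pi^{(e)}$ skips;
- $2$ at the remaining states.

Then $\pi^{(e)}$ is strictly greedy for $f^{(e)}$ wherever the two actions lead to different states. So $\bar{\mathcal T}$ is affine near $f^{(e)}$, with linear part $\bar P^{\pi^{(e)}}$. Both of these matrices thus have norm at most $\beta$ on $\mathbb R^{\mathcal S}$ modulo constants.

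Run the alternating schedule with $h=0$ for $2^{k-2}$ batches, that is, for $m=(k+1)2^{k-2}$ ticks. A batch is bad with probability $2^{-k}$, so all batches are good with probability at least $3/4$.

The coins determine a map from initial states to final states. The number of batches is divisible by four. When all are good, the map is therefore constant on $I_0$ with a value in $I_0$, and likewise on $I_2$. It then has at least two fixed points.

The trace of $K_{0,m}$ is the expected number of fixed points, so it is at least $3/2$. Modulo constants, the trace is at least $1/2$. Some eigenvalue on the quotient therefore has modulus at least $1/(8k)$. Hence $\beta^m\ge1/(8k)$, and
$$1-\beta\le\frac{\log(8k)}m\le2^{2-k}.\qquad\square$$

## G Proof of Theorem 4

Set the rewards to zero beyond the horizon. Let $(\pi_t)$ be an optimal schedule, obtained by backward induction. It is optimal among history-dependent strategies as well [14]. Put $M=\max_t\operatorname{sp}(V_t^*)$. After shifting time, we may assume that $M=V_0^*(x)-V_0^*(y)$.

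Take $\mu$, $a_z$ and $\pi^x$ from Appendix A.2. Let $\nu$ now be the average law over the first $L$ times when the fixed policy $\pi^x$ is run from $y$. Both $\mu(I-\bar P^x)$ and $\nu(I-\bar P^x)$ have norm at most $1/L$. Lemma 1 gives $\operatorname{ov}(\mu,\nu)\ge1/2$.

Consider the following strategy from $y$.

1. Play $\pi^x$ until a uniform time $t'\in\{0,\dots,L-1\}$, and let $z$ be the state then. Draw $t\sim a_z$.
2. Let $\tau'$ be the true clock from $t'$. Simulate a clock $\tau$ from $t$, coupled to $\tau'$ as in Appendix B.
3. Use the policy $\pi_{\tau_j-1}$ for the $j$-th move.

This strategy is causal. Given the past, $G_j$ is a function of $G_j'$ and one auxiliary fair bit. At each tick the controller can act as if the move will occur at that tick, since otherwise its action does not affect the state.

Timed by $\tau$, the resulting path has the law of the optimal schedule's chain from state $z$ at time $t$. Take $m=26L^2$. By (2) with $\omega=1/L$, the two clocks have merged by time $m$ with probability at least $e^{-3}/8$. On that event, the true and simulated states at time $m$ agree.

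By (3) and concavity, the law $\nu'$ of the true state at time $m$ overlaps $K_{0,m}(x,\cdot)$ by at least $e^{-3}/16$. Let the strategy play optimally from time $m$ on. Then
$$M\le m+\big(K_{0,m}(x,\cdot)-\nu'\big)V_m^*\le m+(1-e^{-3}/16)M.$$
Hence $M\le16e^3m=O(C^2)$.

For tightness, use $\mathcal R_{n,1}$ with $n=4\lfloor C/8\rfloor$. There both actions advance by one. For $t<n^2/16$, pay reward $1$ when the state is at distance less than $n/4$ from $t/2$ on the ring. By the proof of Lemma 4(b), the start $0$ earns at least $3/4$ per tick in expectation, and the start $n/2$ earns at most $1/4$. Thus $\operatorname{sp}(V_0^*)\ge n^2/32$. $\square$
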